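# Deep Graph Neural Tangent Kernels: The Exact Sample Exponent for Learning Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2019) proved that a graph neural tangent kernel (GNTK) with one aggregation step learns a class of smooth functions on graphs from $O(\varepsilon^{-2})$ samples. We extend this theorem to every depth and determine the exponent that replaces $2$. With the normalization of Du et al. in each block, a GNTK with $L\ge2$ blocks learns polynomial message-passing functions of depth $L$ from $\varepsilon^{-2/\theta_R-o(1)}$ samples. The bound holds for every distribution and does not depend on the feature dimension. The constant $\theta_R$ is explicit and depends only on the number $R$ of layers per block. For $R=1$ the sample exponent is
$$\frac{\pi}{2\arctan(\pi^{-1/2})}\approx3.06 .$$
We prove a matching lower bound for GNTK regression at every $L\ge2$ and $R\ge1$. It holds for every ridge parameter, and already for linear message passing. We also obtain polynomial sample bounds for deep GNTKs with mean or sum aggregation.

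## 1 Introduction

Graph neural networks (GNNs) draw their power from repeated aggregation, which lets each node compute a nonlinear function of a growing neighborhood. Repeated aggregation also makes learning guarantees hard to prove. The GNTK of Du et al. (2019) is the neural tangent kernel (Jacot et al., 2018) of an infinitely wide GNN, so it turns training into kernel regression. Building on Arora et al. (2019), Du et al. showed that it learns sums over nodes of certain power series, with error $O(n^{-1/2})$ from $n$ samples. Their theorem covers one aggregation step, whereas their experiments use up to sixteen.

Later work has gone in several directions. Agarwala et al. (2020) enlarge the class of learnable analytic functions for fully connected networks. Kassraie et al. (2022) analyze a GNTK with one aggregation followed by a deep perceptron. Cagnetta et al. (2023) compute rates for deep convolutional kernels on a fixed grid. For several rounds of message passing, Xu et al. (2020) and Fetrat Qharabagh et al. (2026) supervise the intermediate steps. Dai et al. (2026) use only final labels, but need a sample containing every neighborhood type in the support. The bounds of Rauchwerger et al. (2024) go through covering numbers of the space of graphs. Tahmasebi and Weber (2026) obtain size-free minimax rates for estimators built from invariant polynomials.

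What does a deep GNTK learn from graph labels alone, and at what rate? The standard method places networks with polynomial or entire activations inside the Hilbert space of a compositional kernel (Zhang et al., 2016; Daniely et al., 2016). For a ReLU kernel with aggregation, this method meets an obstacle: the kernel divides each aggregated vector by its norm, and the norm varies from node to node. Bietti and Mairal (2019a) handle such norms by building them into the activations of the target. We treat ordinary message-passing targets, which make no reference to the kernel, and compute the exact cost of undoing the normalization.

**Our Contributions.** First, we prove that a GNTK with $L\ge2$ blocks learns depth-$L$ polynomial message-passing functions, and convergent series of them, at rate $n^{-\theta/2}$ for every $\theta<\theta_R$. The exponent does not depend on the depth, the degree of the target or the dimension. In each dimension, these targets are dense in the functions that the kernel can express. Second, we prove that $\theta_R$ cannot be improved for GNTK regression, with or without jumping knowledge. In particular, the direct analogue of the theorem of Du et al. is false at every depth $L\ge2$.

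| Architecture | Samples for error $\varepsilon$ | Reference |
|---|---|---|
| $L=1$ | $\varepsilon^{-2}$ | Du et al. (2019) |
| $L\ge2$, $R=1$ | $\approx\varepsilon^{-3.06}$ | upper and lower bound, this paper |
| $L\ge2$, $R=2$ | $\approx\varepsilon^{-2.25}$ | upper and lower bound, this paper |
| $L\ge2$, $R=3$ | $\approx\varepsilon^{-2.17}$ | upper and lower bound, this paper |

Finally, we give polynomial bounds at every depth for mean and sum aggregation, provided that the node features have a constant coordinate.

Section 2 fixes notation. Section 3 recalls the GNTK and writes down its feature map. Section 4 states the results, and Appendix A proves them.

## 2 Preliminaries

A graph $G=(V,E)$ is finite, simple and undirected, with node features $h_u\in\mathbb R^d$ of norm at most $1$. Let $N[u]$ consist of $u$ and its neighbors. A *node function* is a function of the pair $(G,u)$, and $\|\cdot\|_\infty$ is the supremum over all such pairs. Define
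$$Pf(u)=\frac1{|N[u]|}\sum_{v\in N[u]}f(v),\qquad \bar h_u=\frac{Ph(u)}{\|Ph(u)\|}.$$
We consider only graphs in which every $\bar h_u$ is defined.

**BLOCK Operation.** A block sums the current features over $N[u]$, multiplies by a factor $c_u$, and applies $R$ fully connected ReLU layers. The network has $L$ blocks. In their analysis, Du et al. choose $c_u$ so that the aggregated vector has norm one. We make this choice in every block, except in Theorem 4.6. As in their recursion, the factors $c_u$ enter the kernel as fixed numbers.

**READOUT Operation.** The graph representation is the sum over nodes of the last features. With jumping knowledge (JK), the features of levels $0,\dots,L$ are concatenated before summing.

## 3 GNTK Formulas

### 3.1 Intuition of the Formulas

This subsection is informal. Let $\phi_v$ be the infinite-width feature vector that a block produces at node $v$. The next block receives $\xi=P\phi/\|P\phi\|$. One coordinate of $\phi$ is a constant $\sqrt a$, so the corresponding coordinate of $\xi$ is $t=\sqrt a/\|P\phi\|\in[\sqrt a,1]$. To recover a neighborhood average, the block must multiply by $1/t$.

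In high dimension, the functions of $t$ available to the kernel are holomorphic in the unit disc, and $1/t$ is not. It can only be approximated on $[\sqrt a,1]$. The cost of doing so is governed by the harmonic measure of this slit, which gives $\theta_R$. When $R=1$, the kernel has no odd terms beyond the linear one, so the relevant variable is $t^2$.

A deep target needs many such inversions. We measure them in a norm that is stable under products, so their number affects the constant and not the exponent.

### 3.2 Feature Maps of GNTKs

The ReLU covariance function (Cho and Saul, 2009) is
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}=\frac1\pi+\frac t2+\frac1\pi\sum_{j\ge0}\binom{2j}{j}\frac{t^{2j+2}}{4^j(2j+1)(2j+2)} .$$
Let $u,u'$ be nodes of graphs $G,G'$. The recursion of Du et al. starts from $\Sigma^{(0)}_{(R)}=\Theta^{(0)}_{(R)}=h_u^\top h_{u'}$. Aggregation sets
$$\Sigma^{(\ell)}_{(0)}(u,u')=c_uc_{u'}\sum_{v\in N[u],\,v'\in N[u']}\Sigma^{(\ell-1)}_{(R)}(v,v'),$$
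and likewise for $\Theta$. Our normalization means that $\Sigma^{(\ell)}_{(0)}(u,u)=1$. For $i=1,\dots,R$, put $s^2=\Sigma^{(\ell)}_{(i-1)}(u,u)\,\Sigma^{(\ell)}_{(i-1)}(u',u')$ and $t=\Sigma^{(\ell)}_{(i-1)}(u,u')/s$. Then
$$\Sigma^{(\ell)}_{(i)}=s\,\kappa(t),\qquad \Theta^{(\ell)}_{(i)}=\Theta^{(\ell)}_{(i-1)}\,\kappa'(t)+\Sigma^{(\ell)}_{(i)} .$$
The GNTK is $\Theta(G,G')=\sum_{u,u'}\Theta^{(L)}_{(R)}(u,u')$. With JK, one also sums over the levels $0,\dots,L$.

Write $K=\kappa^{\circ R}=\sum_kb_kt^k$ and $a=K(0)$. Let $J=J_R$, where $J_0=0$ and $J_i=J_{i-1}\,\kappa'(\kappa^{\circ(i-1)})+\kappa^{\circ i}$. The series $K$, $K'$ and $J-K$ have nonnegative coefficients, with $K(1)=K'(1)=1$ and $J(1)=R$. A normalized block gives
$$\Sigma_{(R)}=K(\Sigma_{(0)}),\qquad \Theta_{(R)}=\Theta_{(0)}K'(\Sigma_{(0)})+J(\Sigma_{(0)}).$$

**BLOCK Operation.** We use tensor feature maps, as Bietti and Mairal (2019b) do for convolutional tangent kernels. For a series $Q=\sum_k q_kt^k$ with $q_k\ge0$, let $\Phi_Q(\xi)=\bigoplus_k\sqrt{q_k}\,\xi^{\otimes k}$. Define
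$$T(\xi,\zeta)=\Big(\Phi_K(\xi),\ \big(\zeta\otimes\Phi_{K'}(\xi)\big)\oplus\Phi_J(\xi)\Big).$$
The *state* $S^{(\ell)}=(\phi^{(\ell)},\psi^{(\ell)})$ of a node is given by $S^{(0)}=(h,h)$ and
$$r_\ell=\|P\phi^{(\ell-1)}\|,\qquad(\xi^{(\ell)},\zeta^{(\ell)})=PS^{(\ell-1)}/r_\ell,\qquad S^{(\ell)}=T(\xi^{(\ell)},\zeta^{(\ell)}).$$
By induction, $\phi^{(\ell)}$ and $\psi^{(\ell)}$ are feature maps of $\Sigma^{(\ell)}_{(R)}$ and $\Theta^{(\ell)}_{(R)}$. For $\ell\ge1$, the vector $\phi^{(\ell)}$ has norm one and its degree-zero coordinate is $\sqrt a$. Hence
$$\sqrt a\le r_\ell\le1\qquad(\ell\ge2).\tag{1}$$

**READOUT Operation.** A feature map of the GNTK is $\Psi(G)=\sum_u\psi_u^{(L)}$. With JK it is $\Psi(G)=\sum_u\big(\psi_u^{(0)}\oplus\dots\oplus\psi^{(L)}_u\big)$. We write $\|\cdot\|_\Theta$ for the norm of the associated reproducing kernel Hilbert space (RKHS).

## 4 Theoretical Analysis of Deep GNTKs

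Let $(G_i,y_i)_{i=1}^n$ be an i.i.d. sample, with kernel matrix $\mathbf\Theta$ and label vector $\mathbf y$. Kernel ridge regression returns
$$f_\lambda(G)=[\Theta(G,G_1),\dots,\Theta(G,G_n)]\,(\mathbf\Theta+\lambda I)^{-1}\mathbf y .$$
Fix a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction and vanishes when the prediction is correct. Let $\mathcal R(f)$ be the population loss of $f$. We start from a standard bound.

**Theorem 4.1** (after Bartlett and Mendelson, 2002). *Suppose $\Theta(G,G)\le D^2$ almost surely, and fix $\lambda,M>0$. With probability at least $1-\delta$, the inequality $\mathbf y^\top(\mathbf\Theta+\lambda I)^{-1}\mathbf y\le M^2$ implies*
$$\mathcal R(f_\lambda)=O\Big(\frac{M(D+\sqrt\lambda)}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

Indeed, $f_\lambda$ attains the minimum in
$$\mathbf y^\top(\mathbf\Theta+\lambda I)^{-1}\mathbf y=\min_f\Big\{\|f\|_\Theta^2+\frac1\lambda\sum_i(f(G_i)-y_i)^2\Big\}.\tag{2}$$
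So its training loss is at most $M\sqrt{\lambda/n}$. It also lies in the ball of radius $M$, whose Rademacher complexity is at most $MD/\sqrt n$.

For $c\in(0,1)$, let
$$\vartheta(c)=\frac4\pi\arctan\sqrt c=1-\frac2\pi\arcsin\frac{1-c}{1+c}.$$
Recall that $a=\kappa^{\circ R}(0)$. The critical exponent is
$$\theta_R=\begin{cases}\vartheta(a),&R=1,\\ \vartheta(\sqrt a),&R\ge2.\end{cases}$$
Numerically, $\theta_1\approx0.654$, $\theta_2\approx0.888$ and $\theta_3\approx0.920$.

Targets are built from *tree monomials*. Each monomial has a weight, which depends on two parameters $\theta$ and $\Lambda$.

- A monomial of level $1$ is $m(u)=\prod_{i=1}^k\beta_i^\top\bar h_u$, with $k\ge0$ and $\|\beta_i\|\le1$. If $R=1$, then $k$ must be even or equal to $1$, as in Du et al. Its weight is $\mathrm{wt}(m)=(k+1)^{5\theta/4}$.
- A monomial of level $\ell\ge2$ is $m=\prod_{i=1}^kPm_i$, with $k\ge0$ and each $m_i$ of level $\ell-1$. Its weight is $\mathrm{wt}(m)=\prod_i\big(\Lambda\,\mathrm{wt}(m_i)\big)$.

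Our first main result bounds the quadratic form in Theorem 4.1.

**Theorem 4.2.** *Let $R\ge1$ and $0<\theta<\theta_R$. There are constants $\Lambda=\Lambda(R,\theta)$ and $C_R$ such that the following holds for all $L\ge2$, $d$ and $n$. Suppose each graph $G_i=(V_i,E_i)$ has at most $\overline V$ nodes, and*
$$y_i=\sum_{u\in V_i}\sum_m\alpha_m\,m(u),\qquad B:=\sum_m|\alpha_m|\,\mathrm{wt}(m)<\infty,\tag{3}$$
*where $m$ ranges over countably many monomials of level $L$. With JK, all levels $1,\dots,L$ are allowed. Then*
$$\sqrt{\mathbf y^\top(\mathbf\Theta+\overline V^2I)^{-1}\mathbf y}\le C_R\,B\,n^{(1-\theta)/2}.$$

Every finite sum of monomials has $B<\infty$, although $B$ grows exponentially with the size of the trees. From level $2$ on the weights are multiplicative, so finiteness of $B$ is also preserved by entire activation functions.

Next we bound the diagonal of the kernel.

**Theorem 4.3.** *There is an absolute constant $C$ such that $\Theta(G,G)\le CLR\,|V|^2$. With JK, $\Theta(G,G)\le CL^2R\,|V|^2$.*

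Take $\lambda=\overline V^2$, a choice that requires no knowledge of the target. For labels of the form (3) and every $\theta<\theta_R$, Theorems 4.1–4.3 give, with probability at least $1-\delta$,
$$\mathcal R(f_\lambda)=O_R\Big(\sqrt L\,B\,\overline V\,n^{-\theta/2}+\sqrt{\frac{\log(1/\delta)}n}\Big).\tag{4}$$
With JK, replace $\sqrt L$ by $L$.

Our second main result shows that the exponent in (4) is exact.

**Theorem 4.4.** *Let $L\ge2$, $R\ge1$ and $\theta>\theta_R$, with or without JK. For every sufficiently large $n$ there are $d$, $\overline V$, a unit vector $\beta$ and a distribution on graphs with $\overline V$ nodes for which the following holds. Let the labels be*
$$y=\frac1{\overline V}\sum_{u\in V}P^{L-1}(\beta^\top\bar h)(u).\tag{5}$$
*With probability at least $1-1/n$, the matrix $\mathbf\Theta$ is invertible, and every $f\in\operatorname{span}\{\Theta(\cdot,G_i)\}$ with $\|f\|_\Theta^2\le\mathbf y^\top\mathbf\Theta^{-1}\mathbf y$ satisfies*
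$$\mathbb E\min\{1,|f(G)-y|\}\ge n^{-\theta/2}.$$

The theorem covers $f_\lambda$ for all $\lambda\ge0$ simultaneously, including the interpolant studied by Du et al. It also covers kernel gradient flow started at zero and stopped at any time. The target (5) is a single monomial with $B\overline V=O(1)$. Therefore neither (4) nor Theorem 4.2 holds for any $\theta>\theta_R$. In particular, a dimension-free bound $\mathbf y^\top\mathbf\Theta^{-1}\mathbf y=O(B^2)$, of the kind that holds for one block, fails for two or more.

The next result says that the target class is as rich as the kernel allows.

**Proposition 4.5.** *Fix $d$ and consider the GNTK without JK. In the norm $\sup_G|F(G)|/|V|$, its RKHS and the finite sums of the form (3) have the same closure.*

Finally, we allow arbitrary prescribed factors $c_u>0$. Let $W_0=1$, and define
$$W_\ell(u)=c_u\sum_{v\in N[u]}W_{\ell-1}(v),\qquad P_\ell f(u)=\frac{c_u}{W_\ell(u)}\sum_{v\in N[u]}W_{\ell-1}(v)f(v).$$
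For mean aggregation, $W_\ell=1$ and $P_\ell=P$. For sum aggregation, $W_\ell$ counts walks in the graph with loops added.

In this setting, the monomials of level $0$ are the functions $\beta^\top h_u$ with $\|\beta\|\le1$, and they have weight $1$. Those of level $\ell\ge1$ are the products $\prod_iP_\ell m_i$ with each $m_i$ of level $\ell-1$, weighted by $\prod_i(\Lambda\,\mathrm{wt}(m_i))$. No parity condition is imposed.

**Theorem 4.6.** *Suppose that $e^\top h_u=\gamma$ at all nodes, for a fixed unit vector $e$ and a fixed $\gamma\in(0,1]$. Suppose also that $\sum_uW_\ell(u)\le\overline V$ for $0\le\ell\le L$. Let $y=\sum_uW_L(u)\sum_m\alpha_mm(u)$, where the monomials have level $L$. Then (4) holds with*
$$\theta=\frac{c\,\gamma^2}{LR+\log(1/\gamma)} .$$
*Here $c>0$ is absolute, while $\Lambda$ and the implied constant depend only on $R$ and $\gamma$.*

These results have the following limits. The upper bounds use a ridge, and we do not claim them for exact interpolation. Theorem 4.4 concerns GNTK predictors rather than arbitrary learners. Its instances have $d$ and $\overline V$ growing with $n$, so faster rates for fixed $d$ or $\overline V$ are not excluded. We do not claim that the exponent in Theorem 4.6 is sharp.

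## A Missing Proofs

### A.1 Proof of Theorem 4.2

We approximate the target by RKHS functions of controlled norm, a strategy that Shalev-Shwartz et al. (2011) used for sigmoids. The first lemma expands $1/z$ by means of products of the type introduced by Newman (1964).

**Lemma A.1.** *Let $c\in(0,1)$ and $0<\theta<\vartheta(c)$. There are $\varrho>1$ and bounded holomorphic functions $g_1,g_2,\dots$ on $|z|<\varrho$, with real Taylor coefficients, such that $\sum_Ng_N(z)=1/z$ on $[c,1]$ and*
$$\sum_N\Big(\sup_{[c,1]}|g_N|\Big)^{1-\theta}\Big(\sup_{|z|<\varrho}|g_N|\Big)^{\theta}<\infty.\tag{6}$$

*Proof.* Choose $\varrho>1$ with $\theta<\vartheta(c/\varrho)$. Put $b=(\varrho-c)/(\varrho+c)$ and $\omega=\frac2\pi\arcsin b$, so that $\theta+\omega<1$. The map $v(z)=b(\varrho+z)/(\varrho-z)$ sends the disc $|z|<\varrho$ to the right half-plane. It sends $0$ to $b$ and $[c,1]$ into $[1,\infty)$.

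For $N\ge1$ and $j\in\mathbb Z$, let $x_j=(j+\frac12)/N$, and define
$$F_N(v)=\prod_{j\ge0}\frac{\cosh x_j-v}{\cosh x_j+v}.$$
This product converges locally uniformly on the right half-plane, and $|F_N|\le1$ there. We use the identity
$$\int_0^\infty\log\frac{\cosh x+s}{\cosh x-s}\,dx=\pi\arcsin s\qquad(0\le s\le1).\tag{7}$$
Both sides vanish at $s=0$, and the substitution $y=\sinh x$ shows that the left side has derivative $\pi/\sqrt{1-s^2}$. The case $s=1$ follows by monotone convergence.

The integrand in (7) decreases in $x$, so its Riemann sums converge. Hence $F_N(b)=\exp(-(\omega+o(1))\pi^2N/2)$. For real $x$, the $i$-th grid point on either side of $x$ is within $i/N$ of $x$. Therefore
$$|F_N(\cosh x)|=\prod_{j\in\mathbb Z}\Big|\tanh\frac{x_j-x}2\Big|\le\prod_{i\ge1}\tanh^2\frac i{2N}=\exp\big(-(1+o(1))\pi^2N/2\big),$$
where the last step is (7) with $s=1$.

Let $p_0=1$ and $p_N(z)=F_N(v(z))/F_N(b)$. Since $p_N(0)=1$, the functions $g_N=(p_{N-1}-p_N)/z$ are holomorphic. Since $p_N\to0$ on $[c,1]$, they sum to $1/z$ there. The estimates above and the Schwarz lemma give
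$$\sup_{[c,1]}|g_N|\le e^{-(1-\omega-o(1))\pi^2N/2},\qquad\sup_{|z|<\varrho}|g_N|\le e^{(\omega+o(1))\pi^2N/2}.$$
The $N$-th term of (6) is thus at most $\exp((\theta+\omega-1+o(1))\pi^2N/2)$, which is summable. ∎

**Two function spaces.** Let $\mathcal H_\ell$ consist of the node functions $\langle w,\phi^{(\ell)}\rangle$, normed by the least possible $\|w\|$. Let $\mathcal A_\ell$ consist of the node functions
$$f=\sum_k\langle A_k,(\xi^{(\ell)})^{\otimes k}\rangle\quad\text{with}\quad\|f\|_{\mathcal A_\ell}:=\inf\sum_k(k+1)^{5/4}\|A_k\|<\infty,$$
where only even $k$ are allowed if $R=1$. Both norms dominate $\|\cdot\|_\infty$. The second is submultiplicative, because $k+k'+1\le(k+1)(k'+1)$.

The series for $\kappa$ shows that its coefficient of degree $k$ is at least $c(k+1)^{-5/2}$ when $k$ is even or $k=1$. Coefficientwise, we have $\kappa\circ\kappa\ge\frac12\kappa+\frac t{4\pi}\kappa$ and $\kappa^{\circ(i+1)}\ge\frac12\kappa^{\circ i}$. So there is $C_1=C_1(R)\ge1$ such that
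$$b_k^{-1/2}\le C_1(k+1)^{5/4}.\tag{8}$$
This holds for all $k$ if $R\ge2$, and for even $k$ and $k=1$ if $R=1$. Taking $w=\bigoplus_kA_k/\sqrt{b_k}$ gives $\|f\|_{\mathcal H_\ell}\le C_1\|f\|_{\mathcal A_\ell}$.

For $X=\mathcal H_\ell$ or $X=\mathcal A_\ell$, define
$$[f]_X=\inf\Big\{\sum_j\|f_j\|_\infty^{1-\theta}\|f_j\|_X^\theta:\ f=\sum_jf_j,\ f_j\in X\Big\}.$$
This is a real interpolation norm (Bergh and Löfström, 1976). Each term is at least $\|f_j\|_\infty$, so every decomposition of finite cost converges absolutely and uniformly. Thus $[\cdot]_X$ is countably subadditive, and decompositions can be multiplied term by term. We obtain
$$[1]_{\mathcal A_\ell}\le1,\qquad[fg]_{\mathcal A_\ell}\le[f]_{\mathcal A_\ell}[g]_{\mathcal A_\ell},\qquad[f]_{\mathcal H_\ell}\le C_1[f]_{\mathcal A_\ell}.\tag{9}$$

**Lemma A.2.** *If $0<\theta<\theta_R$, there is $C_2=C_2(R,\theta)$ such that $[Pf]_{\mathcal A_\ell}\le C_2[f]_{\mathcal H_{\ell-1}}$ for all $\ell\ge2$.*

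*Proof.* If $R\ge2$, apply Lemma A.1 with $c=\sqrt a$. If $R=1$, apply it with $c=a$, and replace $g_N(z)$ by the odd function $zg_N(z^2)$ and $\varrho$ by $\sqrt\varrho$. In both cases $\sum_Ng_N(z)=1/z$ on $I=[\sqrt a,1]$, and (6) holds for this interval.

By subadditivity, it suffices to prove $[Pf]_{\mathcal A_\ell}\le C_2\|f\|_\infty^{1-\theta}\|w\|^\theta$ for $f=\langle w,\phi^{(\ell-1)}\rangle$. Write $\xi=\xi^{(\ell)}$. Its degree-zero coordinate is $t=\sqrt a/r_\ell$, which lies in $I$ by (1). Since $Pf=r_\ell\langle w,\xi\rangle$, we have
$$Pf=\sum_Nf_N,\qquad f_N=\sqrt a\,g_N(t)\,\langle w,\xi\rangle=t\,g_N(t)\,Pf .$$
The last expression gives $\|f_N\|_\infty\le\|f\|_\infty\sup_I|g_N|$.

Now $t$ is a linear functional of $\xi$ of norm one. So $f_N$ is a power series in $\xi$, and this series is even when $R=1$. Cauchy's estimates give
$$\|f_N\|_{\mathcal A_\ell}\le\|w\|\sup_{|z|<\varrho}|g_N|\ \sum_{i\ge0}(i+2)^{5/4}\varrho^{-i}.$$
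The lemma follows from (6). ∎

*Proof of Theorem 4.2.* Put $\Lambda=C_1C_2$. We claim that $[m]_{\mathcal H_\ell}\le C_1\mathrm{wt}(m)$ for every monomial $m$ of level $\ell$. At level $1$ we have $\xi^{(1)}=\bar h$, so $\|m\|_\infty\le1$ and $\|m\|_{\mathcal H_1}\le b_k^{-1/2}$. The claim then follows from (8). At higher levels, (9), Lemma A.2 and induction give
$$\Big[\prod_iPm_i\Big]_{\mathcal H_\ell}\le C_1\prod_i[Pm_i]_{\mathcal A_\ell}\le C_1\prod_i\big(C_2C_1\mathrm{wt}(m_i)\big),$$
as required.

Let $f=\sum_m\alpha_mm$. By the claim, there is a decomposition $f=\sum_jf_j$ in $\mathcal H_L$ of cost at most $2C_1B$. Set $\tau=n^{-1/2}$, and let $g$ be the sum of those $f_j$ with $\|f_j\|_\infty\ge\tau\|f_j\|_{\mathcal H_L}$. Each of these terms has $\mathcal H_L$-norm at most $\tau^{\theta-1}$ times its cost. Each remaining term has supremum at most $\tau^\theta$ times its cost. Hence
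$$\|g\|_{\mathcal H_L}\le2C_1B\,n^{(1-\theta)/2},\qquad\|f-g\|_\infty\le2C_1B\,n^{-\theta/2}.\tag{10}$$

The kernel $\Theta^{(L)}_{(R)}-\Sigma^{(L)}_{(R)}$ is positive semidefinite. So $F(G)=\sum_ug(u)$ satisfies $\|F\|_\Theta\le\|g\|_{\mathcal H_L}$. Moreover, $|F(G_i)-y_i|\le\overline V\|f-g\|_\infty$. Substituting $F$ into (2) with $\lambda=\overline V^2$ bounds the quadratic form by $8C_1^2B^2n^{1-\theta}$.

With JK, apply (10) to each level separately and add the resulting functions $F$. ∎

### A.2 Proof of Theorem 4.3

*Proof.* The function $\kappa$ is nonnegative and increasing on $[-1,1]$, and $\kappa(t)\ge t$. We claim that any two vectors $\Phi_K(\xi^{(\ell)}_u)$ and $\Phi_K(\xi^{(\ell)}_{u'})$ have inner product at least $\kappa^{\circ(\ell-1)}(0)$. For $\ell=1$ this says that $K\ge0$. For the inductive step, note that $\xi^{(\ell+1)}_u$ is a normalized convex combination of the unit vectors $\Phi_K(\xi^{(\ell)}_v)$. Taking such combinations preserves a nonnegative lower bound on inner products, and $K\ge\kappa$. This proves the claim.

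For $\ell\ge2$, every convex combination of the vectors $\Phi_K(\xi_v^{(\ell-1)})$ therefore has norm at least
$$\mu_\ell=\max\{1/\pi,\ \kappa^{\circ(\ell-2)}(0)\}^{1/2}.\tag{11}$$
The entry $1/\pi$ comes from the degree-zero coordinate, since $a\ge1/\pi$.

Let $e_j=1-\kappa^{\circ j}(0)$. We have $\kappa'(t)=1-\frac1\pi\arccos t$ and $\arccos t\ge\sqrt{2(1-t)}$. Hence $e_{j+1}\le e_j-ce_j^{3/2}$ for an absolute $c>0$, which implies $e_{j+1}^{-1/2}\ge e_j^{-1/2}+c/2$. So $e_j=O(j^{-2})$, and
$$c_0:=\prod_{\ell\ge2}\mu_\ell>0.$$

Finally, $\|\psi^{(\ell)}\|^2=\|\zeta^{(\ell)}\|^2+R$. We have $\|\zeta^{(1)}\|=1$, and $\|\zeta^{(\ell)}\|\le\mu_\ell^{-1}\sup\|\psi^{(\ell-1)}\|$ for $\ell\ge2$. It follows that $\|\psi^{(\ell)}\|^2\le(1+\ell R)/c_0^2$. The triangle inequality over nodes completes the proof. ∎

### A.3 Proof of Theorem 4.4

We need the classical two-constants inequality for a slit disc.

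**Lemma A.3.** *Let $g$ be holomorphic with $|g|\le M$ on the unit disc, and let $|g|\le\varepsilon$ on $[c,1)$. Then $|g(0)|\le\varepsilon^{1-\vartheta(c)}M^{\vartheta(c)}$.*

*Proof.* Put $b=(1-c)/(1+c)$. The map $z\mapsto\arcsin\big(b\frac{1+z}{1-z}\big)$ takes the slit disc conformally onto the strip $0<\operatorname{Re}<\pi/2$. The slit corresponds to the line $\operatorname{Re}=\pi/2$, and the origin goes to $\arcsin b$. Apply Hadamard's three-lines theorem. ∎

We also use three properties of $T$.

1. It is uniformly continuous on bounded sets of real pairs with $\|\xi\|=1$. This follows from $\|\Phi_Q(\xi)-\Phi_Q(\xi')\|^2=2Q(1)-2Q(\langle\xi,\xi'\rangle)$.
2. On the complexified spaces, it is a holomorphic map from $\{\|\xi\|<1\}$ into the corresponding set of the next level, and it is bounded on bounded subsets. This follows from $\|\Phi_Q(\xi)\|^2=Q(\|\xi\|^2)$.
3. An orthogonal projection of $\mathbb R^d$ induces orthogonal projections of all feature spaces, through tensor products and direct sums. The induced projections commute with $T$ and respect composition. We write $\Pi$ for those induced by $\beta\beta^\top$.

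**Step 1: Constants.** We may assume that $\theta<1$. For $s_0\in(0,1)$ and an integer $k\ge2$, put
$$q_1=\big(\tfrac1k+(1-\tfrac1k)K(s_0^2)\big)^{-1/2},\qquad q_2=K(s_0^2)^{-1/2}.$$
Then $1<q_1<q_2\le a^{-1/2}$. If $R\ge2$, let $\bar\theta=\vartheta(1/q_1)$. If $R=1$, take $\mu\in(1/q_1,1)$ and let $\bar\theta=\vartheta((\mu q_1)^{-2})$.

As $s_0\to0$, $k\to\infty$ and $\mu\to1$, we have $\bar\theta\to\theta_R$. So we can fix these parameters, together with some $\theta'\in(0,\theta_R)$, such that
$$\bar\theta(1-\theta')<\theta(1-\bar\theta).\tag{12}$$
A small constant $\eta_0>0$ is fixed in Step 2. From now on, constants may depend on $L$, $R$ and these choices, but not on $n$.

**Step 2: Limiting features.** Let $\beta,z,z_0,\dots,z_k$ be orthonormal. The parameter is
$$p=(s,q,\eta)\in\{0,s_0\}\times[1,q_1]\times[0,\eta_0].$$
Define $\rho\in[s_0^2,1]$ by $q^{-2}=\frac1k+(1-\frac1k)K(\rho)$. The vectors
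$$x_i=s\beta+\sqrt{\rho-s^2}\,z_0+\sqrt{1-\rho}\,z_i\qquad(1\le i\le k)$$
have norm one and pairwise inner product $\rho$. Thus $\|\frac1k\sum_i\Phi_K(x_i)\|=1/q$. Writing $T^j$ for the $j$-fold iterate of $T$, set
$$S_A=T\Big(\frac qk\sum_iT(x_i,x_i)\Big),\qquad S_B=T^2(z,z),\qquad\bar S=\eta S_A+(1-\eta)S_B .$$
Since $x_i\perp z$, the first component of $\bar S$ has norm $r$ given by
$$r^2=\eta^2+(1-\eta)^2+2\eta(1-\eta)K(aq).\tag{13}$$
Let $S_p=\bar S$ if $L=2$, and $S_p=T^{L-2}(\bar S/r)$ if $L\ge3$. Let $\Psi_p$ be the second component of $S_p$. With JK, prepend to $\Psi_p$ the zero vector and the second components of $T^\ell(z,z)$ for $1\le\ell<L$. These extra entries do not depend on $p$.

We choose $\eta_0$ small enough for the following two statements to hold.

*(a) There is a constant $c>0$ such that $\|(I-\Pi)\Psi_p\|\ge c$ for all $p$.*

At $\eta=0$ we have $S_p=T^L(z,z)$. The $\Phi_J$ summand of its second component shows that
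$$\|(I-\Pi)\Psi_p\|^2\ge J(1)-J\big(K^{\circ(L-1)}(0)\big)>0.$$
Property 1 gives (a) for small $\eta$, uniformly in $(s,q)$.

*(b) For each $s$, the vector $\Pi\Psi_p$ extends to a bounded holomorphic function of $(q,\eta)$ on the bidisc $\Omega=\{|q|<q_2,\ |\eta|<2\eta_0\}$.*

Let $\nu_s=T(s\beta,s\beta)$. Its first component has norm $K(s^2)^{1/2}\le1/q_2$. By property 3,
$$\Pi\bar S=\eta\,T(q\nu_s)+(1-\eta)\,T(\nu_0).\tag{14}$$
By property 2, this is bounded and holomorphic on $\Omega$, which settles $L=2$. On $\Omega$ we have $|aq|<1$, so (13) defines a holomorphic function $r=1+O(|\eta|)$. Hence $\Pi\bar S/r=T(\nu_0)+O(|\eta|)$. The first component of $T(\nu_0)$ has norm $K(a)^{1/2}<1$. So for small $\eta_0$, property 2 applies to $T^{L-2}(\Pi\bar S/r)=\Pi S_p$.

**Step 3: Realization by graphs.** We construct graphs $G_p$, depending on an integer $N$, with a common number $\overline V$ of nodes. As $N\to\infty$, they will satisfy
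$$\Psi(G_p)/\overline V\to\Psi_p,\qquad y(G_p)\to\eta s,\qquad\text{uniformly in }p.\tag{15}$$

Take disjoint node sets $V_1,\dots,V_L$. The set $V_1$ consists of classes $U_0,\dots,U_k$, each of size $N^{2L}$. The sets $V_j$ with $2\le j<L$ have size $N^{2L}$, and $V_L$ has size $N^{2L+1}$. Edges and features are defined as follows.

- Cut $V_2$ into runs of $N$ consecutive nodes. In each run, $\lfloor\eta N\rfloor$ nodes have type A and the others have type B. Join each type A node to all of $U_1\cup\dots\cup U_k$, and each type B node to all of $U_0$.
- For $2\le j<L$, cut $V_j$ into consecutive groups of size $N^{2(L-j)}$. Cut $V_{j+1}$ into the same number of equal groups, and join corresponding groups completely.
- Give all these nodes the feature $z$. For $i\ge1$, attach to each $u\in U_i$ a new leaf with feature $x_i-n_uz$. Here $n_u$ is the size of the closed neighborhood of $u$ before the leaf is attached.
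- Multiply all features by one positive number, so that their norms are at most $1/N$. This changes no state of level at least $1$.

By construction, $\bar h=x_i$ on $U_i$ for $i\ge1$, and $\bar h=z$ on $U_0\cup V_2\cup\dots\cup V_L$. The vector $\bar h$ is also defined at the leaves, because $x_i\perp z$.

For $j\ge2$, a node of $V_j$ has at least $N^{2(L-j)+2}$ neighbors in $V_{j-1}$ and at most $N^{2(L-j)+1}$ other neighbors. So all but a $2/N$ fraction of its closed neighborhood lies in $V_{j-1}$.

The states are bounded by Section A.2, and for $\ell\ge2$ the normalizers are bounded below by (1). Property 1 and induction on the level now give the following limits, uniformly in $p$ and in the node:

- $S^{(2)}\to S_A$ on nodes of type A, and $S^{(2)}\to S_B$ on nodes of type B;
- $S^{(j)}\to T^{j-2}(\bar S/r)$ on $V_j$, for $j\ge3$;
- $S^{(\ell)}\to T^\ell(z,z)$ on $V_j$, for $1\le\ell<j$.

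In the same way, $P(\beta^\top\bar h)$ tends to $s$ on type A and to $0$ on type B. For $j\ge3$, the function $P^{j-1}(\beta^\top\bar h)$ tends to $\eta s$ on $V_j$. Since $V_L$ contains a $1-O(1/N)$ fraction of all nodes, (15) follows. Fix $N$ so large that both errors in (15) are at most $n^{-2}$.

**Step 4: The distribution.** Let $\mathbb R^d$ be the orthogonal sum of $\mathbb R\beta$ and subspaces $Z_1,\dots,Z_{n^3}$, each of dimension $k+2$. Draw $p$ and an index $\iota\le n^3$ uniformly and independently. Output $G_p$, with $z,z_0,\dots,z_k$ taken to be a fixed orthonormal basis of $Z_\iota$.

For $\iota\ne\iota'$, the projections onto $\mathbb R\beta\oplus Z_\iota$ and $\mathbb R\beta\oplus Z_{\iota'}$ have product $\beta\beta^\top$. By property 3, graphs with different indices therefore satisfy
$$\Theta(G,G')=\langle\Pi\Psi(G),\Pi\Psi(G')\rangle.\tag{16}$$

With probability at least $1-1/n$, the training indices are distinct. Fix such a sample. By (16), $\mathbf\Theta$ is a Gram matrix plus the diagonal matrix with entries $\|(I-\Pi)\Psi(G_i)\|^2$. This is the implicit ridge familiar from high-dimensional kernel regression (Liang and Rakhlin, 2020). By (a) and (15), $\mathbf\Theta\succeq c'\overline V^2I$ for a constant $c'>0$. Hence $\mathbf\Theta+\overline V^2I\preceq(1+1/c')\mathbf\Theta$. Theorem 4.2, applied with $\theta'$ and $B=O(1/\overline V)$, gives
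$$\overline V\sqrt{\mathbf y^\top\mathbf\Theta^{-1}\mathbf y}\le M:=Cn^{(1-\theta')/2}.$$
For large $n$ we have $1\le M\le\sqrt n$.

Let $f$ be a predictor as in the theorem, and suppose that its loss is less than $\varepsilon:=n^{-\theta/2}$. Write $f(G)=\langle w,\Psi(G)/\overline V\rangle$, where $w\in\operatorname{span}\{\Psi(G_i)\}$ and $\|w\|\le M$. Define
$$E_s(q,\eta)=\langle w,\Pi\Psi_p\rangle-\eta s .$$
By (b), $E_s$ extends holomorphically to $\Omega$, with $|E_s|\le CM$.

A test graph has an unseen index with probability at least $1/2$, independently of $p$. In that case, (15) and (16) show that $f(G)-y$ differs from $E_s(q,\eta)$ by at most $1/n$. Therefore, for both values of $s$,
$$\mathbb E_{q,\eta}\min\{1,|E_s(q,\eta)|\}\le C\varepsilon .\tag{17}$$

**Step 5: Reduction to one variable.** The rectangle $[1,q_1]\times[0,\eta_0]$ is a compact subset of $\Omega$. Truncate the Taylor series of $E_s$ at degree $D=\lceil C\log n\rceil$ in each variable, with $C$ large. The resulting polynomial $H_s$ approximates $E_s$ to within $1/n$ on the rectangle, and $\partial_\eta H_s$ approximates $\partial_\eta E_s$ to the same accuracy.

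Let $A$ be the maximum of $|H_s|$ on the rectangle. Markov's inequality states that a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has derivative bounded by $D^2$ there. So both partial derivatives of $H_s$ are $O(D^2A)$ on the rectangle. Consequently $|H_s|\ge A/2$ on a subset of measure at least $cD^{-4}$.

By (17), $\min\{1,A/2\}\le CD^4\varepsilon$. The right side tends to zero, so $A\le CD^4\varepsilon$ for large $n$. Using the derivative bound again, we get $|\partial_\eta E_s|\le C\varepsilon\log^6n$ on the rectangle.

Now define
$$g(q)=\partial_\eta E_{s_0}(q,0)-\partial_\eta E_0(q,0).$$
The preceding bound and Cauchy's estimate give
$$|g|\le C\varepsilon\log^6n\ \text{ on }[1,q_1],\qquad|g|\le CM\ \text{ on }|q|<q_2 .\tag{18}$$
The normalizer $r$ does not depend on $s$, and it equals $1$ at $\eta=0$. Also, at $\eta=0$ the vector (14) equals $T(\nu_0)$ for all $(s,q)$. The chain rule therefore gives
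$$g(q)=\mathcal L\big[T(q\nu_{s_0})-T(q\nu_0)\big]-s_0,\tag{19}$$
where $\mathcal L$ is a bounded linear functional that does not depend on $q$. In particular, $g(0)=-s_0$.

**Step 6: Contradiction.** Suppose first that $R\ge2$. Apply Lemma A.3 to $g$ as a function of $q/q_1$, with $c=1/q_1$. By (18),
$$s_0\le C(\varepsilon\log^6n)^{1-\bar\theta}M^{\bar\theta}.\tag{20}$$

Suppose now that $R=1$. Then $K=J=\kappa$, and $\kappa'$ is a constant plus an odd series. So $T(q\nu_s)$ is the sum of an even function of $q$ and a linear one. By (19), the same holds for $g$. Thus $\tilde g(q)=g(\mu q)-\mu g(q)$ is even, and $\tilde g(0)=-(1-\mu)s_0$. It satisfies (18) with $[1/\mu,q_1]$ in place of $[1,q_1]$. Apply Lemma A.3 to $\tilde g$ as a function of $q^2/q_1^2$, with $c=(\mu q_1)^{-2}$. This gives (20) again.

The right side of (20) is
$$O\big(n^{(\bar\theta(1-\theta')-\theta(1-\bar\theta))/2}\log^6n\big),$$
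which tends to zero by (12). All constants are independent of the sample and of $f$, so we have a contradiction for large $n$. ∎

### A.4 Proof of Proposition 4.5

*Proof.* By (10) with $n\to\infty$, every finite sum of the form (3) lies in the closure of the RKHS.

For the converse, let $\mathcal C_\ell$ be the uniform closure of the span of the level-$\ell$ monomials. For $\ell\ge2$ it is an algebra containing the constants. We prove by induction that $S^{(\ell)}$ has relatively compact range, and that its bounded linear functionals lie in $\mathcal C_\ell$.

States are bounded, and finite sums of elementary tensors are dense. So every functional of $T(\xi,\zeta)$ is a uniform limit of polynomials in functionals of $(\xi,\zeta)$. At level $1$ we have $\xi=\zeta=\bar h$, which ranges over a compact sphere, and only the permitted degrees occur. This is the base case.

Let $\ell\ge2$. The range of $PS^{(\ell-1)}$ lies in the closed convex hull of a compact set, so it is relatively compact. Its functionals lie in $\mathcal C_\ell$. By compactness, the expansion $r_\ell^2=\sum_i\langle e_i,P\phi^{(\ell-1)}\rangle^2$ in an orthonormal basis converges uniformly. Hence $r_\ell^2\in\mathcal C_\ell$. By (1) and the Weierstrass theorem, $1/r_\ell\in\mathcal C_\ell$.

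So all functionals of $(\xi^{(\ell)},\zeta^{(\ell)})$ lie in $\mathcal C_\ell$, and hence so do those of $S^{(\ell)}$. Relative compactness follows from the continuity of $T$. Summing over nodes completes the proof. ∎

### A.5 Proof of Theorem 4.6

*Proof.* Node functions are now restricted to graphs with $e^\top h_u=\gamma$ at all nodes. Redefine $\phi^{(0)}=h$ and
$$r_\ell=\|P_\ell\phi^{(\ell-1)}\|,\qquad\xi^{(\ell)}=P_\ell\phi^{(\ell-1)}/r_\ell,\qquad\phi^{(\ell)}=r_\ell\,\Phi_K(\xi^{(\ell)}).$$
Induction in the recursion of Section 3.2 gives three facts:

- $W_\ell\,\phi^{(\ell)}$ is a feature map of $\Sigma^{(\ell)}_{(R)}$;
- $\Theta^{(\ell)}_{(R)}-\Sigma^{(\ell)}_{(R)}$ is positive semidefinite;
- $\Theta^{(\ell)}_{(R)}(u,u)\le(1+\ell R)\,W_\ell(u)^2$.

The last fact replaces Theorem 4.3. The proof of (11) applies unchanged and gives $r_\ell\ge\mu_\ell\inf r_{\ell-1}$. Since $r_1\ge\gamma$, we have $r_*\le r_\ell\le1$ for all $\ell$, where $r_*=c_0\gamma$.

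The degree-one part of $\phi^{(\ell)}$ is $\sqrt{b_1}\,P_\ell\phi^{(\ell-1)}$, and $b_1=K'(0)\ge2^{-R}$. Starting from $w_0=e/\gamma$, we thus obtain vectors $w_\ell$ for $\ell\le L$ such that
$$\langle w_\ell,\phi^{(\ell)}\rangle=1,\qquad\|w_\ell\|\le\Gamma:=2^{LR/2}/\gamma .$$
In particular, $1/r_\ell=\langle w_{\ell-1},\xi^{(\ell)}\rangle$.

Take
$$\theta=\frac{r_*^2}{12(LR+\log(1/\gamma))}.$$
Then $\theta\le1/2$ and $(5\Gamma^2)^\theta\le\exp(r_*^2/4)$. Define $\mathcal H_\ell$, $\mathcal A_\ell$ and $[\cdot]$ as in Section A.1, using the new features. Below, $C$ depends only on $R$ and $\gamma$.

The function $\chi=1-r_*^2/r_\ell^2$ is an even quadratic polynomial in $\xi^{(\ell)}$. It satisfies $\|\chi\|_\infty\le1-r_*^2$ and $\|\chi\|_{\mathcal A_\ell}\le5\Gamma^2$. Hence $[\chi]_{\mathcal A_\ell}\le\exp(-r_*^2/4)<1$. Expand
$$r_\ell^2=r_*^2(1-\chi)^{-1},\qquad 1/r_\ell=r_*^{-1}(1-\chi)^{1/2}$$
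in powers of $\chi$. Submultiplicativity gives $[r_\ell^2]_{\mathcal A_\ell}\le C$ and $[1/r_\ell]_{\mathcal A_\ell}\le C$.

For $f=\langle w,\phi^{(\ell-1)}\rangle$, we have
$$P_\ell f=r_\ell^2\cdot\langle w_{\ell-1},\xi^{(\ell)}\rangle\langle w,\xi^{(\ell)}\rangle .$$
The product of the two inner products is even in $\xi^{(\ell)}$. Its supremum is at most $\|f\|_\infty/r_*^2$, and its $\mathcal A_\ell$-norm is at most $4\Gamma\|w\|$. Since $\Gamma^\theta$ is bounded by an absolute constant, subadditivity yields $[P_\ell f]_{\mathcal A_\ell}\le C[f]_{\mathcal H_{\ell-1}}$ for all $f$.

By (8), $\|r_\ell g\|_{\mathcal H_\ell}\le C_1\|g\|_{\mathcal A_\ell}$. Since $r_\ell\le1$, it follows that
$$[f]_{\mathcal H_\ell}\le C_1[f/r_\ell]_{\mathcal A_\ell}\le C[f]_{\mathcal A_\ell}.$$

These two inequalities replace Lemma A.2 and the last part of (9). Monomials of level $0$ satisfy $[m]_{\mathcal H_0}\le1$. The proof of Theorem 4.2 now applies with $F(G)=\sum_uW_L(u)g(u)$, and Theorem 4.1 yields (4). ∎
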